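\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Pad\'e-type error for the fractional resolvent]{A short proof, with a correction, of the error estimate for Pad\'e-type approximations to the resolvent of fractional powers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Aceto and Novati gave an asymptotic formula for the uniform error of a Pad\'e-type approximation to $(1+h\lambda^{\alpha})^{-1}$ on $[c,+\infty)$. For fixed $c,h>0$ and $0<\alpha<1$, we find the exact asymptotics of this error by a short argument, based on a termwise comparison of the Pad\'e denominator with a Bessel series. This proves their formula for $\alpha_0\le\alpha<1$, where $\alpha_0\in(1/4,1/2)$ is an absolute constant. For $\alpha<\alpha_0$ the formula is false as stated: its rate is correct, but its constant must be multiplied by an explicit factor larger than one.
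\end{abstract}

\maketitle

\section{Introduction}

Consider a self-adjoint operator $\mathcal L$ on a Hilbert space, with spectrum $\sigma(\mathcal L)\subseteq[c,+\infty)$, and the problem of approximating $(I+h\mathcal L^{\alpha})^{-1}$ by a rational function of $\mathcal L$. The numbers $c>0$, $h>0$ and $0<\alpha<1$ are fixed throughout. If $R_k^{\alpha}$ is the $(k-1,k)$-Pad\'e approximant of $z^{-\alpha}$ at $z=1$ and $\tau>0$, the method of Aceto and Novati \cite{AN} uses
\[
\mathcal S_{k-1,k}(\lambda):=\frac{\tau^{-\alpha}R_k^{\alpha}(\lambda/\tau)}{\tau^{-\alpha}R_k^{\alpha}(\lambda/\tau)+h}.
\]
By the spectral theorem, its error in the operator norm is
\begin{equation}\label{Ek}
E_k=\sup_{\lambda\in\sigma(\mathcal L)}|r_k(\lambda)|,\qquad
r_k(\lambda):=(1+h\lambda^{\alpha})^{-1}-\mathcal S_{k-1,k}(\lambda).
\end{equation}
Let $W$ be the Lambert function, so that $e^{W(\zeta)}=\zeta/W(\zeta)$. The parameter proposed in \cite[Eq.~(3.19)]{AN} can then be written as
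\begin{equation}\label{tauk}
\tau_k=c\left(\frac{2k}{\alpha W(\zeta_k)}\right)^{2},\qquad
\zeta_k:=\frac{4k^2e}{\alpha^2}\left(\frac{h}{c^{-\alpha}+h}\right)^{1/\alpha}.
\end{equation}
The main result of that paper \cite[Theorem~3.8]{AN} asserts that, for $\tau=\tau_k$,
\begin{equation}\label{claim}
\max_{\lambda\ge c}|r_k(\lambda)|\sim
B_k:=\frac{2\sin(\alpha\pi)c^{-\alpha}}{h}\left(\frac{2ke^{1/2}}{\alpha}\right)^{-4\alpha}(\ln\zeta_k)^{2\alpha}.
\end{equation}
There, as here, $\sim$ means that the ratio of the two sides tends to $1$.

The only derivation of \eqref{claim} known to us is the original one; the later work \cite{DDN} treats the same resolvent by a different quadrature rule. That derivation starts from Elliott's hypergeometric form of the Pad\'e remainder \cite{E}. Two large-parameter expansions of ${}_2F_1$ turn it, in \cite{AN0}, into
\begin{equation}\label{pointwise}
1-z^{\alpha}R_k^{\alpha}(z)\sim 2\sin(\alpha\pi)\left(\frac{\sqrt z-1}{\sqrt z+1}\right)^{2k}.
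\end{equation}
Five further propositions in \cite{AN} transfer this to the resolvent, locate the critical points of the resulting function, and balance its maxima. However, \eqref{pointwise} concerns a fixed $z\neq1$, while it is needed at points that move with $k$. At the interior maximum, where $z$ is of order $k^2$, it fails in general.

We give a shorter argument that is uniform in $z$. The relative Pad\'e error is the tail of a positive integral involving only the denominator. A termwise inequality replaces the denominator by a Bessel series, and the maximum error can then be read off. No hypergeometric asymptotics are used and no critical point has to be located. The only facts quoted about special functions are the textbook formulas \eqref{bessel1}--\eqref{bessel2} for the modified Bessel functions $I_\nu$, $K_\nu$ of fixed order. For every $0<\alpha<1$ and $\tau=\tau_k$ we obtain
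\begin{equation}\label{true}
\max_{\lambda\ge c}|r_k(\lambda)|\sim\max\{1,\kappa(\alpha)\}\,B_k,\qquad
\kappa(\alpha):=\max_{x>0}\left(\frac{ex}{\alpha}\right)^{2\alpha}\frac{K_{1-\alpha}(x)}{\pi I_{\alpha-1}(x)}.
\end{equation}
Separately, we show that $\kappa(\alpha)\le1$ exactly when $\alpha\ge\alpha_0$, for some $\alpha_0\in(1/4,1/2)$. Thus \emph{\eqref{claim} cannot be proved for all $\alpha$, because it is false for $\alpha<\alpha_0$}. Formula \eqref{true} proves it whenever it is true and corrects it otherwise.

Several ingredients are classical. The construction of the approximants in Section~\ref{sec2} is the residue form of a contour integral from the theory developed by Mahler \cite{M}; see \cite[Theorems~4 and~5]{BMO}. Differentiating the relative error and counting degrees is a standard Wronskian argument; for related identities in the study of matrix roots, see \cite{GKLZ}. Our termwise inequality is a quantitative form of the usual series proof of the Mehler--Heine formula \cite[Theorem~8.1.1]{Sz}, and Bessel behavior of Pad\'e approximants near branch points is known in much greater generality \cite{AY}. We prove directly everything we need from these sources.

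Section~\ref{sec2} derives the integral form of the Pad\'e error, and Section~\ref{sec3} proves \eqref{true}. The size of $\kappa(\alpha)$ is the subject of Section~\ref{sec4}. Section~\ref{sec5} comments on the optimal choice of $\tau$.

\section{The rational approximation}\label{sec2}

We need both exponents $\alpha$ and $1-\alpha$, so we work with a general $\nu\in(0,1)$. Let $\Pi_j$ be the space of polynomials of degree at most $j$. The approximant $R_k^{\nu}=P/Q$, with $P\in\Pi_{k-1}$, $Q\in\Pi_k$ and $Q(1)\ne0$, is defined by requiring that the relative error
\[
\varepsilon_k^{\nu}(z):=1-z^{\nu}R_k^{\nu}(z)
\]
be $\mathcal O((z-1)^{2k})$ at $z=1$. It is unique: for two such quotients, $P\widetilde Q-\widetilde PQ\in\Pi_{2k-1}$ has a zero of order at least $2k$. We write $(a)_j=a(a+1)\cdots(a+j-1)$.

\begin{proposition}\label{p1}
For $k\ge1$ and $0<\nu<1$, the denominator of $R_k^{\nu}$ is
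\begin{equation}\label{Q}
Q_k(z)=\sum_{j=0}^{k}\frac{z^j}{j!\,(1-\nu)_j}\prod_{i=0}^{j-1}(k-i)(k-1+\nu-i).
\end{equation}
Moreover, for $0<z\le1$,
\begin{equation}\label{tail}
\varepsilon_k^{\nu}(z)=\int_z^1\frac{s^{\nu-1}(1-s)^{2k-1}}{Q_k(s)^2}\,ds\bigg/\int_0^1\frac{s^{\nu-1}(1-s)^{2k-1}}{Q_k(s)^2}\,ds,
\end{equation}
and for all $z>0$,
\begin{equation}\label{sym}
\varepsilon_k^{\nu}(1/z)=\varepsilon_k^{1-\nu}(z).
\end{equation}
In particular $0\le\varepsilon_k^{\nu}\le1$ on $(0,+\infty)$.
\end{proposition}

\begin{proof}
Let $\omega$ be the monic polynomial with the $2k+1$ simple zeros $0,1,\dots,k$ and $\nu,\nu+1,\dots,\nu+k-1$. Summing over these zeros, write
\[
\sum_{\omega(a)=0}\frac{\omega'(0)}{\omega'(a)}\,z^{a}=Q(z)-z^{\nu}P(z),\qquad Q\in\Pi_k,\quad P\in\Pi_{k-1}.
\]
By Lagrange interpolation, $\sum_a p(a)/\omega'(a)=0$ for every $p\in\Pi_{2k-1}$. Hence the derivatives of orders $0,\dots,2k-1$ of the left side vanish at $z=1$. Since
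\[
\frac{\omega'(i)}{\omega'(i+1)}=\frac{(k-i)(k-1+\nu-i)}{(i+1)(i+1-\nu)},\qquad 0\le i<k,
\]
we have $Q=Q_k$. Its coefficients are positive, so $Q(1)\neq0$ and $R_k^\nu=P/Q$.

Next, $(\varepsilon_k^{\nu})'=-z^{\nu-1}N/Q^2$, where $N=\nu PQ+z(P'Q-PQ')\in\Pi_{2k-1}$. As $N$ vanishes to order at least $2k-1$ at $1$, it is a constant multiple of $(1-z)^{2k-1}$. The values $\varepsilon_k^{\nu}(0)=1$ and $\varepsilon_k^{\nu}(1)=0$ now give \eqref{tail}. Finally,
\[
\varepsilon_k^{\nu}(1/z)=1-z^{1-\nu}\,\frac{z^{k-1}P(1/z)}{z^{k}Q(1/z)}
\]
is $\mathcal O((z-1)^{2k})$, so \eqref{sym} follows from uniqueness.
\end{proof}

\section{Error analysis}\label{sec3}

We use the following formulas, valid for $0<\nu<1$ and $x>0$ \cite[Eqs.~10.25.2, 10.27.4, 10.28.1, 10.40.1--2]{DLMF}; the last two refer to $x\to+\infty$:
\begin{gather}
I_{\pm\nu}(x)=\frac{(x/2)^{\pm\nu}}{\Gamma(1\pm\nu)}\sum_{j\ge0}\frac{(x^2/4)^j}{j!\,(1\pm\nu)_j},\qquad
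I_{-\nu}-I_{\nu}=\frac{2\sin(\nu\pi)}{\pi}K_\nu,\label{bessel1}\\
I_\nu'I_{-\nu}-I_\nu I_{-\nu}'=\frac{2\sin(\nu\pi)}{\pi x},\qquad
I_{-\nu}\sim\frac{e^{x}}{\sqrt{2\pi x}},\qquad
K_\nu\sim\frac{\pi e^{-x}}{\sqrt{2\pi x}}.\label{bessel2}
\end{gather}
Set
\[
F_\nu:=1-\frac{I_\nu}{I_{-\nu}}=\frac{2\sin(\nu\pi)}{\pi}\frac{K_\nu}{I_{-\nu}},\qquad
\Phi(y):=\sum_{j\ge0}\frac{y^j}{j!\,(1-\nu)_j}.
\]
Then $F_\nu(0^+)=1$ and
\begin{equation}\label{Finf}
F_\nu(x)\sim2\sin(\nu\pi)e^{-2x},\qquad x\to+\infty.
\end{equation}
In particular, the maximum defining $\kappa(\alpha)$ exists. Integrating $F_\nu'$, which is given by the Wronskian in \eqref{bessel2}, we get
\begin{equation}\label{Fint}
F_\nu(2\sqrt y)=\frac{\sin(\nu\pi)\,\Gamma(1-\nu)^2}{\pi}\int_y^{\infty}w(s)\,ds,\qquad
w(s):=\frac{s^{\nu-1}}{\Phi(s)^2}.
\end{equation}
Comparing this integral with \eqref{tail} yields the one estimate we need.

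\begin{proposition}\label{p2}
Fix $0<\nu<1$. As $k\to+\infty$, uniformly for $0<z\le1$,
\[
\varepsilon_k^{\nu}(z)=F_\nu(2k\sqrt z)\bigl(1+\mathcal O(k^{-1/2})\bigr)+\mathcal O(k^{-4}).
\]
\end{proposition}

\begin{proof}
By \eqref{Q}, the coefficient of $s^j$ in $Q_k(s/k^2)$ is that of $\Phi(s)$ multiplied by
\[
\theta_j=\prod_{i=0}^{j-1}\Bigl(1-\frac ik\Bigr)\Bigl(1-\frac{i+1-\nu}{k}\Bigr).
\]
We have $1-j(j-\nu)/k\le\theta_j\le1$. For $j\le k$ this follows from $\prod(1-t_i)\ge1-\sum t_i$ for $t_i\in[0,1]$. For $j>k$ it holds because $\theta_j=0$ and $j(j-\nu)>k$. Multiplying the $j$th term of $\Phi(s)$ by $j(j-\nu)$ produces the series $s\Phi(s)$. Therefore
\begin{equation}\label{key}
(1-s/k)\,\Phi(s)\le Q_k(s/k^2)\le\Phi(s),\qquad s\ge0.
\end{equation}

Let $k\ge4$, and put $w_k(s)=s^{\nu-1}(1-s/k^2)^{2k-1}Q_k(s/k^2)^{-2}$ for $0<s\le k^2$ and $w_k(s)=0$ for $s>k^2$. On $(0,\sqrt k\,]$, Bernoulli's inequality and \eqref{key} give
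\[
(1-2k^{-1/2})\,w\le w_k\le(1-k^{-1/2})^{-2}\,w.
\]
The remaining range is negligible. Indeed $Q_k$ is increasing and $\Phi(s)\ge s^6/(6!)^2$, so that, by \eqref{key} at $s=\sqrt k$,
\[
\int_{\sqrt k}^{\infty}w_k\le\frac{4k^2}{\Phi(\sqrt k)^2}=\mathcal O(k^{-4}),\qquad
\int_{\sqrt k}^{\infty}w=\mathcal O(k^{-4}).
\]
Hence, uniformly for $y\ge0$,
\[
\int_y^\infty w_k=\bigl(1+\mathcal O(k^{-1/2})\bigr)\int_y^\infty w+\mathcal O(k^{-4}).
\]
Divide the case $y=k^2z$ by the case $y=0$, and use \eqref{tail}, \eqref{Fint} and $F_\nu(0^+)=1$.
\end{proof}

\begin{theorem}\label{th1}
Fix $c,h>0$ and $0<\alpha<1$, and take $\tau=\tau_k$ as in \eqref{tauk}. Then $r_k\ge0$ on $[c,+\infty)$ and, as $k\to+\infty$,
\[
\max_{c\le\lambda\le\tau_k}r_k(\lambda)\sim r_k(c)\sim B_k,\qquad
\max_{\lambda\ge\tau_k}r_k(\lambda)\sim\kappa(\alpha)B_k.
\]
Consequently $\max_{\lambda\ge c}|r_k(\lambda)|\sim\max\{1,\kappa(\alpha)\}\,B_k$.
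\end{theorem}

\begin{proof}
With $H=h\lambda^{\alpha}$ and $\varepsilon=\varepsilon_k^{\alpha}(\lambda/\tau)\in[0,1]$ we have
\begin{equation}\label{r}
r_k(\lambda)=\frac1{1+H}-\frac{1-\varepsilon}{1-\varepsilon+H}=\frac{H\varepsilon}{(1+H)(1+H-\varepsilon)}\ge0.
\end{equation}
Put
\[
b_k:=\frac{c^{-\alpha}}{h}\left(\frac{\alpha^2W(\zeta_k)}{4ek^2}\right)^{2\alpha}.
\]
From $W(\zeta)+\ln W(\zeta)=\ln\zeta$ we get $W(\zeta_k)\sim\ln\zeta_k$. Thus $B_k\sim2\sin(\alpha\pi)b_k$, $k^{-4}=o(b_k)$ and $\tau_k\to+\infty$. All error terms below are uniform in $\lambda$.

\emph{The range $c\le\lambda\le\tau_k$.} Let $x=2k\sqrt{\lambda/\tau_k}$, so that $x\ge\alpha W(\zeta_k)\to+\infty$. Proposition~\ref{p2} and \eqref{Finf} show that $\varepsilon=o(1)$ and, by \eqref{r}, that
\[
r_k(\lambda)=(1+o(1))\,2\sin(\alpha\pi)\frac{He^{-2x}}{(1+H)^2}+\mathcal O(k^{-4}).
\]
The numerator is proportional to $x^{2\alpha}e^{-2x}$, which decreases for $x\ge\alpha$, and the denominator increases. So, for large $k$, the fraction is largest at $\lambda=c$. There it equals
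\[
\frac{hc^{-\alpha}}{(c^{-\alpha}+h)^2}\left(\frac{W(\zeta_k)}{\zeta_k}\right)^{2\alpha}=b_k.
\]
This proves the first assertion.

\emph{The range $\lambda\ge\tau_k$.} Now let $x=2k\sqrt{\tau_k/\lambda}$, which runs through $(0,2k]$. By \eqref{tauk}, $1/H=b_k(ex/\alpha)^{2\alpha}$. Since $H\ge h\tau_k^\alpha\to+\infty$, formula \eqref{r} gives $r_k=(1+o(1))\,\varepsilon/H$. By \eqref{sym} and Proposition~\ref{p2},
\[
\frac{r_k(\lambda)}{b_k}=(1+o(1))\left(\frac{ex}{\alpha}\right)^{2\alpha}F_{1-\alpha}(x)+\mathcal O(k^{2\alpha-4}).
\]
The maximum of this over $0<x\le2k$ tends to $2\sin(\alpha\pi)\kappa(\alpha)$, by the definition of $\kappa$.
\end{proof}

\begin{remark}
Using \eqref{pointwise} in the second range amounts to replacing $F_{1-\alpha}(x)$ by its asymptotic form \eqref{Finf}. Since $\max_{x>0}(ex/\alpha)^{2\alpha}e^{-2x}=1$, this turns $\kappa(\alpha)$ into $1$ and leads to \eqref{claim}. The replacement is not justified, because the maximum is attained at a value of $x$ that stays bounded as $k\to+\infty$.
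\end{remark}

\section{The dependence on the exponent}\label{sec4}

It remains to decide when $\kappa(\alpha)\le1$, a question that no longer involves $k$, $c$ or $h$. Taking $\nu=1-\alpha$ and $y=\alpha t$ in \eqref{Fint}, and rescaling the variable of integration, we find
\begin{equation}\label{kappa}
\kappa(\alpha)=A(\alpha)\sup_{t>0}\int_t^{\infty}\Bigl(\frac{4t}{s}\Bigr)^{\alpha}\frac{ds}{\Psi_\alpha(s)^2},
\end{equation}
where
\[
A(\alpha):=\frac{\Gamma(\alpha)^2e^{2\alpha}\alpha^{1-2\alpha}}{2\pi},\qquad
\Psi_\alpha(s):=\sum_{j\ge0}\frac{(\alpha s)^j}{j!\,(\alpha)_j}.
\]
We use \eqref{kappa} to define $\kappa(1)$ as well. The next proof relies on a Riccati equation, a common tool for ratios of Bessel functions (see, e.g., \cite{Se}).

\begin{proposition}\label{p3}
The function $\ln\kappa$ is convex on $(0,1]$.
\end{proposition}

\begin{proof}
Log-convexity is preserved by products, by suprema and, by H\"older's inequality, by integrals. So it suffices to show that $\ln A$ is convex and that $\ln\Psi_\alpha(s)$ is concave in $\alpha$. First,
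\[
\frac12(\ln A)''=\sum_{n\ge0}\frac1{(n+\alpha)^2}-\frac1{2\alpha^2}-\frac1\alpha\ge0,
\]
because the trapezoidal rule overestimates $\int_0^\infty(t+\alpha)^{-2}dt$.

Next, let primes and dots denote derivatives in $s$ and $\alpha$, respectively. Comparing coefficients gives $\Psi_\alpha'\le\Psi_\alpha$ and $s\Psi_\alpha''+\alpha\Psi_\alpha'=\alpha\Psi_\alpha$. Thus $u=\Psi_\alpha'/\Psi_\alpha$, which is smooth for $\alpha>0$ and $s\ge0$, satisfies $u\le1$ and $s(u'+u^2)=\alpha(1-u)$. Differentiating this equation twice in $\alpha$ and setting $m=s^{\alpha}\Psi_\alpha^2$, we obtain
\[
(m\dot u)'=\frac ms(1-u),\qquad (m\ddot u)'=-\frac{2m}{s}\,\dot u\,(1+s\dot u).
\]
Since $m(0)=0$, the first identity gives $\dot u\ge0$, and then the second gives $\ddot u\le0$. Hence $\ln\Psi_\alpha(s)=\int_0^su$ is concave in $\alpha$.
\end{proof}

\begin{theorem}\label{th2}
There is $\alpha_0\in(1/4,1/2)$ with the following property. For fixed $c,h>0$ and $0<\alpha<1$, and with $\tau=\tau_k$, formula \eqref{claim} holds if and only if $\alpha\ge\alpha_0$. If $\alpha\ge\alpha_0$ and $c\in\sigma(\mathcal L)$, then also $E_k\sim B_k$.
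\end{theorem}

\begin{proof}
By Theorem~\ref{th1}, formula \eqref{claim} is equivalent to $\kappa(\alpha)\le1$. We test three values.

For $\alpha=1$, the arithmetic--geometric mean inequality gives $\Psi_1(s)^2\ge(1+s/2)^4\ge128s/27$. Hence \eqref{kappa} yields $\kappa(1)\le27e^2/(64\pi)<1$.

For $\alpha=1/2$, we have $F_{1/2}(x)=1-\tanh x<2e^{-2x}$. Hence $\kappa(1/2)<\max_{x>0}2ex\,e^{-2x}=1$.

For $\alpha=1/4$, take $x=0.36$ and $y=x^2/4=0.0324$. Since $\Gamma(1/4)<3.63$ and $\Gamma(7/4)>0.91$, the series in \eqref{bessel1} give
\[
\frac{I_{3/4}(x)}{I_{-3/4}(x)}\le\frac{\Gamma(1/4)}{\Gamma(7/4)}\,y^{3/4}\,\frac{e^{4y/7}}{1+4y}<4\cdot0.077\cdot\frac{1.02}{1.12}<0.281.
\]
Hence $\kappa(1/4)\ge\sqrt{2ex}\,F_{3/4}(x)>1.398\cdot0.719>1$.

By Proposition~\ref{p3}, $\kappa$ is continuous on $(0,1)$ and the set $\{\alpha\in(0,1]:\kappa(\alpha)\le1\}$ is an interval. It is therefore $[\alpha_0,1]$ with $1/4<\alpha_0<1/2$. Finally, if $c\in\sigma(\mathcal L)$, then $r_k(c)\le E_k\le\max_{\lambda\ge c}r_k(\lambda)$ by \eqref{Ek}, and the last statement follows from Theorem~\ref{th1}.
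\end{proof}

A rough numerical evaluation, not used in any proof, suggests $\alpha_0\approx0.26$.

\section{Concluding remarks}\label{sec5}

The rate $k^{-4\alpha}(\ln k)^{2\alpha}$ stated in \cite{AN} holds for all $0<\alpha<1$, and the constant stated there is correct exactly for $\alpha\ge\alpha_0$. For smaller exponents no other choice of $\tau$ can restore \eqref{claim}. In fact, for all fixed $c,h>0$ and $0<\alpha<1$,
\[
\inf_{\tau>0}\,\max_{\lambda\ge c}|r_k(\lambda)|\sim\kappa(\alpha)B_k.
\]
To see this, define $\tau_k^*$, for large $k$, by $2k\sqrt{c/\tau_k^*}=\alpha W(\zeta_k)-\frac12\ln\kappa(\alpha)$, and repeat the proof of Theorem~\ref{th1} with $\tau=\tau_k^*$. In the first range, the value of $e^{-2x}$ at $\lambda=c$ is multiplied by $\kappa(\alpha)$. In the second, the result is unchanged because $\tau_k^*\sim\tau_k$. So $r_k(c)$ and both maxima are asymptotic to $\kappa(\alpha)B_k$. Now $\varepsilon_k^\alpha$ decreases on $(0,1]$ and increases on $[1,+\infty)$ by Proposition~\ref{p1}, and \eqref{r} increases with $\varepsilon$. Hence any $\tau>\tau_k^*$ increases $r_k(c)$, while any $\tau<\tau_k^*$ increases $r_k(\lambda)$ at every $\lambda\ge\tau_k^*$. This proves the assertion.

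\end{document}
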